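\documentclass[12pt,reqno]{amsart}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{pr}}
\newcommand{\sfK}{\mathsf K}
\newcommand{\sfE}{\mathsf E}
\newcommand{\sfG}{\mathsf G}
\newcommand{\sfP}{\mathsf P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\emmd}{\mathrm{MMD}^2}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{var}
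\allowdisplaybreaks

\begin{document}

\title[Kernel Aggregation and the Exact Detection Boundary]{Aggregated Kernel Two-Sample Tests Attain the Exact Detection Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Combining several kernels can increase the power of the maximum mean discrepancy (MMD) two-sample test. In this paper we determine how far this can be taken. Let the difference of the two distributions range over an arbitrary class, and let their average be either known, or unknown with a density in an equicontinuous family bounded away from zero. We show that if any test is uniformly consistent with $m$ observations per sample, then so is a Bonferroni combination of permutation MMD tests, with kernels fixed in advance, using $(1+o(1))m$ observations. If the average density is only bounded, the loss is a constant factor. We also identify the boundary that is attained. For uniformly small differences it is that of the Gaussian white noise model, including the constant, with no smoothness assumption. The gain from aggregation is collective: for some classes, the usual requirement that one kernel be powerful on its own costs a nearly logarithmic factor in the sample size, and Mahalanobis aggregation costs exponentially more. These are existence results. They use exponentially many kernels, which we show cannot be avoided under local alternatives.
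\end{abstract}

\maketitle

\section{Introduction}

Suppose $X_1,\ldots,X_n$ and $Y_1,\ldots,Y_n$ are independent samples from unknown distributions $P$ and $Q$ on a separable metric space $\cX$. We wish to test
\begin{align}\label{eq:H}
H_0:P=Q\quad\text{versus}\quad H_1:P\ne Q .
\end{align}
A standard nonparametric test for \eqref{eq:H} rejects for large values of an estimate of the maximum mean discrepancy (MMD) associated with a positive definite kernel \cite{gretton}. Its power depends heavily on the kernel, and this has led to tests that use many kernels at once. One can reject when some single kernel test rejects at a corrected level \cite{fromont,schrab}, or take a soft maximum of the estimates \cite{biggs}. Chatterjee and Bhattacharya \cite{cb} combine the estimates through their Mahalanobis distance (see also \cite{dual}). They derive the limiting power of aggregated tests, report large gains over the best single kernel, and ask how aggregation behaves when the number of kernels exceeds the sample size.

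Behind this work lies the question of how much power aggregation can deliver. The available optimality theorems concern particular classes of alternatives, such as Sobolev or Besov balls \cite{fromont,schrab,liyuan} and classes defined by the spectrum of a kernel \cite{hagrass}. They give separation rates, up to constants and often up to iterated logarithms. There is also reason to doubt that a general and exact statement could hold. Each MMD estimate is a quadratic statistic, and a union bound over simple tests is known to miss the detection boundary in some sparse problems \cite{dj}.

In this paper we show that such a statement does hold, and that it holds for the plain Bonferroni rule. Our results are as follows.

\begin{itemize}
\item {\it Exact Minimax Optimality}: For an arbitrary class of differences $Q-P$, a Bonferroni combination of permutation MMD tests is consistent whenever any test is, at the cost of a factor $1+o(1)$ in the sample size (Section \ref{sec:minimax}). The only regularity required concerns the nuisance parameter $(P+Q)/2$. The bound holds in finite samples and does not involve the dimension.

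\item {\it The Detection Boundary}: The aggregated test does at least as well as the best test in the Gaussian white noise model. When the differences are uniformly small, no two-sample test does better (Section \ref{sec:boundary}). No smoothness is needed. This gives a formula, up to constants, for the minimax sample size of every class of bounded differences.

\item {\it Local Asymptotic Power}: Under the contiguous alternatives of \cite{cb}, the white noise boundary is attained with a number of kernels that does not grow with $n$. Mahalanobis aggregation can need exponentially more observations, however its kernels are chosen (Section \ref{sec:local}).

\item {\it Collective Power}: Our results cannot be obtained in the usual way, by finding for each alternative one kernel with a large signal-to-noise ratio. That route can lose a factor of order $\log n/\log\log n$ (Section \ref{sec:single}).
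\end{itemize}

The main idea is to choose kernels so that, given the data, the single kernel tests behave like independent rare events whose probabilities add up to a multiple of the least favorable likelihood ratio. The union bound then costs very little. This is an adaptation of random coding and channel simulation arguments from information theory \cite{wyner,lielgamal}. The likelihood ratios involved have the same form as the wealth processes used in testing by betting \cite{shekhar,ramdas}. Other antecedents are credited where they are used. All proofs are in the appendices.

\section{Kernel Maximum Mean Discrepancy and Bonferroni Aggregation}

\subsection{Aggregating Multiple Kernels}

For a positive definite kernel $\sfK$ and $n\ge2$, the unbiased estimate of the squared MMD is
\begin{align}\label{eq:mmd}
\emmd[\sfK]=\frac{1}{n(n-1)}\sum_{i\ne j}\big\{\sfK(X_i,X_j)+\sfK(Y_i,Y_j)\big\}-\frac{2}{n^2}\sum_{i,j}\sfK(X_i,Y_j).
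\end{align}
Its permutation $p$-value $\hat p[\sfK]$ is the fraction of the $\binom{2n}{n}$ divisions of the pooled data into two samples of size $n$ for which \eqref{eq:mmd} is at least its observed value. For a family $\cK=(\sfK_1,\ldots,\sfK_r)$ and $\alpha\in(0,1)$, the {\it Bonferroni aggregated test} is
\begin{align}\label{eq:test}
\phi_{\cK}=\mathbf 1\Big\{\min_{1\le a\le r}\hat p[\sfK_a]\le \frac{\alpha}{r}\Big\}.
\end{align}
It has level $\alpha$ whenever $P=Q$, for all $n$ and $r$.

We will only need rank one kernels $(f\otimes f)(x,y)=f(x)f(y)$ with $|f|\le1$. For a class $\cA$ of pairs $(P,Q)$ define
\begin{align*}
\beta_n(\cA,\alpha):=\inf_{\cK}\ \sup_{(P,Q)\in\cA}\E_{P,Q}[1-\phi_\cK],
\end{align*}
where the infimum is over finite families of such kernels. The kernels are nonrandom and may not depend on the data. Our benchmark is the minimax risk
\begin{align*}
\cR_m(\cA):=\inf_{\phi}\Big\{\sup_{P}\E_{P,P}[\phi]+\sup_{(P,Q)\in\cA}\E_{P,Q}[1-\phi]\Big\},
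\end{align*}
where the infimum is over all tests based on $m$ observations from each distribution.

\subsection{Classes of Alternatives}\label{sec:classes}

Write a pair as $(P,Q)=(M-\Delta,M+\Delta)$. The signed measure $\Delta=(Q-P)/2$ is the signal, and the pooled distribution $M=(P+Q)/2$ is a nuisance parameter.

\begin{definition}\label{def:regular}
Let $B\ge1$. A class $\cA$ is {\it $(B,J)$-regular} if there are non-atomic probability measures $\mu_1,\ldots,\mu_J$ with the following property. For every $(M-\Delta,M+\Delta)\in\cA$ there is a $j$ such that
$$M\le B\mu_j\quad\text{and}\quad(\mu_j-\Delta,\mu_j+\Delta)\in\cA .$$
\end{definition}

This places no smoothness, convexity, symmetry, or entropy condition on the signals, as the following examples show.

\begin{enumerate}
\item[(E1)] {\it Known pooled distribution.} Any class of pairs with a common non-atomic $M$ is $(1,1)$-regular.

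\item[(E2)] {\it Equicontinuous pooled density.} Let $\cX=[0,1]^d$. Let $M$ range over the distributions with densities in a fixed equicontinuous family bounded away from $0$ and $\infty$. Independently, let $\Delta$ range over any set for which all the $M\pm\Delta$ are probability measures. By the Arzel\`a--Ascoli theorem this class is $(B,J)$-regular for every $B>1$, with $J$ depending on $B$ and the family but not on the set of signals.

\item[(E3)] {\it Bounded pooled density.} Let $\mu$ be a non-atomic probability measure and $\cD$ a set of measurable functions with $\int\delta\,\mathrm d\mu=0$. Put
\begin{align}\label{eq:ADB}
\cA(\cD,B):=\big\{(P,Q): M\le B\mu,\ \Delta=\delta\mu\text{ for some }\delta\in\cD\big\}.
\end{align}
If $|\delta|\le1$ for all $\delta\in\cD$, this class is $(B,1)$-regular.
\end{enumerate}

\section{Minimax Optimality over Arbitrary Classes}\label{sec:minimax}

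For $|x|\le 1$ and $B\ge1$ define
\begin{align}\label{eq:Hc}
H(x):=1-\frac{\sqrt{1+x}+\sqrt{1-x}}{2},\qquad c(B):=\sup_{0<x\le1}\frac{H(x)}{B\,H(x/B)} .
\end{align}
The power series of $H$ has only even terms, with nonnegative coefficients. Hence $8H(x)/x^2$ increases continuously from $1$ to $8-4\sqrt2<2.35$ on $[0,1]$. It follows that
\begin{align}\label{eq:cB}
B\le c(B)\le 2.35B\quad\text{and}\quad\lim_{B\downarrow1}c(B)=c(1)=1 .
\end{align}
The following is our main result.

\begin{theorem}\label{thm:main}
For $B\ge1$ and $\eps>0$ there is a constant $C=C(B,\eps)$ such that the following holds. For every $(B,J)$-regular class $\cA$, every $\alpha\in(0,1)$, and all integers $m\ge1$ and $n\ge(1+\eps)c(B)m$,
\begin{align}\label{eq:main}
\beta_n(\cA,\alpha)\le\sqrt{\frac J\alpha}\left(4\sqrt{\cR_m(\cA)}+\frac Cm\right).
\end{align}
\end{theorem}

The proof is given in Appendix \ref{app:main}. Since $C$ depends on neither $\cA$ nor $\cX$, both may change with the sample size.

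\begin{corollary}\label{cor:main}
Fix $\alpha\in(0,1)$.
\begin{enumerate}
\item Let $(\cA_m)_{m\ge1}$ be classes such that, for each $B>1$, there is a $J$ for which every $\cA_m$ is $(B,J)$-regular. If $\cR_m(\cA_m)\to0$, then $\beta_{n_m}(\cA_m,\alpha)\to0$ for some $n_m=(1+o(1))m$.
\item Let $\cA$ be $(B,J)$-regular and $0<\beta<1-\alpha$. Suppose some level $\alpha$ test with sample size $m$ has power at least $1-\beta$ on $\cA$. Then $\beta_n(\cA,\alpha)<\beta$ for all $n\ge Cm$, where $C$ depends only on $\alpha,\beta,B,J$.
\end{enumerate}
\end{corollary}

Part (1) covers (E1) and (E2). It says that aggregated kernel tests attain the sharp detection boundary of any class of signals. Adaptation is included, because a union of classes of signals is again such a class. Part (2) says that at fixed error probabilities, and under the weaker conditions of (E3), the loss is a constant factor with no logarithm.

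\begin{remark}
Theorem \ref{thm:main} describes what aggregation can achieve, and is not an efficient algorithm. The kernels depend on $\cA$, $n$ and $\alpha$, and there are about $\frac\alpha2\binom{2n}{n}$ of them. They can be made characteristic (Remark \ref{rem:char}).
\end{remark}

\section{The Detection Boundary}\label{sec:boundary}

We now locate the boundary attained in Theorem \ref{thm:main}. Fix $\mu$ and $\cD$ as in \eqref{eq:ADB}, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. In the white noise experiment $\sfG$ run for time $t$, one observes
$$Y_t(f)=t\langle f,\delta\rangle+W_t(f),\qquad f\in L^2(\mu),$$
where $W$ is a cylindrical Brownian motion. The likelihood ratio of $\delta$ against $0$ is $L_\delta=\exp(Y_t(\delta)-t\|\delta\|^2/2)$. Throughout, a {\it prior} is a finitely supported probability measure, and $L_\pi:=\int L_\delta\,\mathrm d\pi(\delta)$. The difficulty of testing $\delta=0$ against $\delta\in\cD$ is measured by the largest Hellinger affinity
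\begin{align}\label{eq:rho}
\rho_\sfG(t):=\sup_{\pi}\E_0\sqrt{L_\pi},
\end{align}
where $\pi$ ranges over priors on $\cD$. The minimax risk $R$ of this problem satisfies $R\le\rho_\sfG(t)\le\sqrt{1-(1-R)^2}$. Thus $\rho_\sfG\to0$ means that consistent tests exist, and $\rho_\sfG\to1$ means that all tests are powerless.

\begin{theorem}\label{thm:wn}
Let $B\ge1$ and $\eps\in(0,1)$. There is a constant $C=C(B,\eps)$ such that the following hold for all $\mu,\cD,\alpha$ and $n\ge2$.
\begin{enumerate}
\item If $|\delta|\le B$ for all $\delta\in\cD$, then
$$\beta_n(\cA(\cD,B),\alpha)\le\frac1{\sqrt\alpha}\left\{3\rho_\sfG\Big(\frac{2(1-\eps)n}{B}\Big)+\frac Cn\right\}.$$
\item If $|\delta|\le b\le1$ for all $\delta\in\cD$, and $\gamma(b):=8H(b)/b^2$, then
$$\big\{1-\cR_n(\cA(\cD,B))\big\}^2\le1-\rho_\sfG\big(2(1+\eps)\gamma(b)n\big)^2+\frac Cn .$$
\end{enumerate}
\end{theorem}

The proof is given in Appendix \ref{app:main}. Recall that $\gamma(b)\le2.35$ and $\gamma(b)\to1$ as $b\to0$. So for $B=1$ and uniformly small signals, the two-sample boundary is the white noise boundary at time $2n$, and \eqref{eq:test} attains it. Part (2) may be applied to a subset of $\cD$, so only the least favorable priors need to be uniformly small. The sharp white noise boundaries in \cite{ermakov,is} therefore transfer to aggregated kernel tests whenever their priors have this property.

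Such a transfer is usually made class by class, or through the asymptotic equivalence of density estimation and white noise. That equivalence requires smoothness greater than $1/2$ in dimension one \cite{nussbaum,bz}. Theorem \ref{thm:wn} shows that detection needs no smoothness.

We can also express the minimax sample size through the geometry of $\cD$. Define
\begin{align*}
Z(s):=\inf_\pi\iint e^{s\langle\delta,\delta'\rangle}\,\mathrm d\pi(\delta)\,\mathrm d\pi(\delta'),\qquad s^*(\cD):=\inf\{s\ge0:Z(s)\ge2\}.
\end{align*}

\begin{corollary}\label{cor:formula}
Suppose $|\delta|\le1$ for all $\delta\in\cD$, and let $\alpha,\beta\in(0,1)$. If $2n<s^*(\cD)$, then $\cR_n(\cA(\cD,B))\ge1/2$. If $n\ge C s^*(\cD)$, where $C$ depends only on $\alpha,\beta,B$, then $\beta_n(\cA(\cD,B),\alpha)<\beta$.
\end{corollary}

In the Gaussian model, a functional of this type was studied by Abdalla, Paouris and Vershynin \cite{apv} and shown to determine the detection radius in \cite{blocks}. What is new in Corollary \ref{cor:formula} is its validity for two samples with an unknown null distribution, and its attainment by kernel tests.

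\section{Local Asymptotic Power}\label{sec:local}

In this section the kernels are held fixed as $n\to\infty$, as in \cite[Section 5]{cb}. Let $\mu$ have a density on a Euclidean space, and let $\Theta$ be a finite set of bounded functions with mean zero. Consider the contamination alternatives
\begin{align}\label{eq:local}
P=\mu,\qquad Q=\big(1+\sqrt{2/n}\,\theta\big)\mu,\qquad\theta\in\Theta .
\end{align}
Let $\sfK^\circ$ be the kernel $\sfK$ centered under $\mu$, and let $I_1,I_2$ denote Wiener--It\^o integrals with respect to $W=W_1$. By \cite[Theorem 5.1 and its proof]{cb}, jointly for finitely many square integrable kernels,
\begin{align}\label{eq:limit}
\frac n2\,\emmd[\sfK]\stackrel{D}{\to}I_2(\sfK^\circ)+2I_1(\sfK^\circ\theta)+\langle\theta,\sfK^\circ\theta\rangle .
\end{align}
The right side is the polynomial $I_2(\sfK^\circ)$ evaluated at the shifted noise $Y=W+\theta$.

Here we calibrate every test by the quantiles of its limiting null distribution. The {\it Mahalanobis test} of \cite{cb} rejects for large values of $V^\top\hat\Sigma^{-1}V$, where $V$ is the vector of MMD estimates and $\hat\Sigma$ estimates its limiting null covariance, assumed nonsingular. Let $\rho(\Theta)$ be the affinity \eqref{eq:rho} for $\cD=\Theta$ and $t=1$.

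\begin{proposition}\label{ppn:local}
Consider the alternatives \eqref{eq:local}.
\begin{enumerate}
\item For every finite $\Theta$ there is a finite family of bounded rank one kernels whose Bonferroni test has limiting power at least $1-\rho(\Theta)/\sqrt\alpha$ at every $\theta\in\Theta$.
\item Let $\Theta=\{he_1,\ldots,he_d\}$, where the $e_i$ are orthonormal and $h\ge1$. For any $r$ kernels, the smallest limiting power over $\Theta$ is at most $\alpha+C(h^8/d)^{1/9}$ for the Mahalanobis test, and at most $\alpha+Cr(h^8/d)^{1/9}$ for the Bonferroni test. Here $C$ is an absolute constant.
\end{enumerate}
\end{proposition}

The proof is given in Appendix \ref{app:local}. For the set in (2), $h^2$ is proportional to the sample size, and the test based on $\max_iY(e_i)$ shows that $\rho(\Theta)\to0$ when $h^2=3\log d\to\infty$. Bonferroni aggregation therefore succeeds at $h^2\asymp\log d$, while Mahalanobis aggregation needs $h^2\gtrsim d^{1/4}$. Part (2) also shows that a successful Bonferroni test at $h^2\asymp\log d$ must use a number of kernels exponential in $h^2$. It is a quantitative instance of the flatness of power functions studied by Janssen \cite{janssen}.

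\section{Broader Scope: The Limits of Single Kernel Guarantees}\label{sec:single}

Suppose the kernel $\sfK_a$ is tested at level $\alpha w_a$, where $\sum_aw_a\le1$. The power of such tests is usually established by finding, for each alternative, one kernel whose population MMD exceeds a bound on its own critical value \cite{fromont,schrab}. Even with the bound given by the Hanson--Wright inequality, this requires $n\langle\delta,\sfK_a\delta\rangle$ to be at least of the order of
$$\tau_a:=\|\sfK_a^\circ\|_{2}\sqrt{\log(e/w_a)}+\|\sfK_a^\circ\|_{\mathrm{op}}\log(e/w_a).$$
The norms are the Hilbert--Schmidt and operator norms on $L^2(\mu)$. We show that this criterion cannot give Theorem \ref{thm:main}, even up to constants.

Let $\mu$ be uniform on $[0,1]$, and divide $[0,1]$ into $k$ equal intervals. Let $g_i$ equal $1$ and $-1$ on the two halves of the $i$-th interval, and $0$ elsewhere. Put
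$$\cD_k:=\Big\{\sum_{i\in S}g_i:\ |S|\ge\frac{\sqrt k}{2\log k}\Big\}.$$

\begin{proposition}\label{ppn:single}
If $n\ge7k\log\log k$ and $k\to\infty$, then $\beta_n(\cA(\cD_k,1),\alpha)\to0$. On the other hand, for large $k$ and any countable family of square integrable positive definite kernels with weights $w_a$, there is a $\delta\in\cD_k$ such that
$$\langle\delta,\sfK_a\delta\rangle\le\frac{C\tau_a}{k\log k}\quad\text{for all }a,$$
where $C$ is an absolute constant.
\end{proposition}

The proof is given in Appendix \ref{app:single}. Thus the aggregate is consistent with $O(k\log\log k)$ observations, whereas the single kernel criterion needs order $k\log k$.

\appendix

\section{Comparison of Poisson and White Noise Experiments}\label{app:compare}

Fix $\mu$ and a set $\cD$ of mean zero functions with $|\delta|\le b$. For $B\ge\max(b,1)$, the experiment $\sfP_B$ run for time $t$ consists of a Poisson process on $\cX\times\{-1,1\}$ with intensity $\frac t2(B+\xi\delta(z))\,\mu(\mathrm dz)$. Equivalently, it consists of a Poisson$(Bt)$ number of i.i.d. points $(Z_i,\xi_i)$ with density $\frac12(1+\xi\delta(z)/B)$. The likelihood ratio against $\delta=0$ is
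\begin{align}\label{eq:LP}
L_\delta=\prod_i\big(1+\xi_i\delta(Z_i)/B\big).
\end{align}
Define $\rho_B(t)=\rho_{\sfP_B}(t)$ as in \eqref{eq:rho}. To each experiment we attach a function,
$$H_{\sfP_B}(x):=B\,H(x/B),\qquad H_\sfG(x):=x^2/8 .$$

The next lemma says that a pointwise comparison of these functions carries over to all mixtures. Its proof combines the Hellinger process \cite{js} with a gradual exchange of one kind of observation for another, as in the less noisy comparison of channels \cite{pw}.

\begin{lemma}\label{lem:compare}
Let $\sfE,\sfE'$ be two of these experiments, and suppose $H_\sfE(x)\le cH_{\sfE'}(x)$ for $|x|\le b$. Then $\rho_{\sfE'}(ct)\le\rho_\sfE(t)$ for all $t\ge0$. Moreover, $\rho_\sfE$ is nonincreasing.
\end{lemma}

\begin{proof}
Fix a prior $\pi$. Run the two experiments independently under $\delta=0$, with likelihood ratio processes $L_\delta(s)$ and $L'_\delta(s')$. Let $\ell(s,s')$ be the finite vector with entries $\pi(\delta)L_\delta(s)L'_\delta(s')$. For a nonnegative vector $\ell$ put
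$$F(\ell):=\Big(\sum_\delta\ell_\delta\Big)^{1/2},\qquad\bar\delta_\ell:=\frac{\sum_\delta\ell_\delta\,\delta}{\sum_\delta\ell_\delta},$$
with $\bar\delta_0=0$. Note that $|\bar\delta_\ell|\le b$. Let $A(s,s'):=\E_0F(\ell(s,s'))$.

We compute the drift of $F$ in each experiment. In $\sfP_B$, points $(z,\xi)$ arrive at rate $\frac B2\mu(\mathrm dz)$, and each multiplies $F$ by $(1+\xi\bar\delta_\ell(z)/B)^{1/2}$. The drift is
$$F\cdot\frac B2\sum_{\xi=\pm1}\int\Big\{\big(1+\xi\bar\delta_\ell/B\big)^{1/2}-1\Big\}\mathrm d\mu=-F\int H_{\sfP_B}(\bar\delta_\ell)\,\mathrm d\mu .$$
In $\sfG$ we have $\mathrm d(F^2)=F^2\,\mathrm dW(\bar\delta_\ell)$. By It\^o's formula the drift is $-F\|\bar\delta_\ell\|^2/8=-F\int H_\sfG(\bar\delta_\ell)\,\mathrm d\mu$. Conditioning on one experiment and letting the other run therefore gives
$$\partial_sA=-\E_0\Big[F\int H_\sfE(\bar\delta_\ell)\,\mathrm d\mu\Big],\qquad\partial_{s'}A=-\E_0\Big[F\int H_{\sfE'}(\bar\delta_\ell)\,\mathrm d\mu\Big].$$
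Both derivatives are continuous in $(s,s')$. Indeed, the integrands are continuous in $\ell$ and bounded by a multiple of $F$, the vector $\ell(s,s')$ is continuous in probability, and $\E_0F^2=1$. Hence, for $0<v<1$,
$$\frac{\mathrm d}{\mathrm dv}A\big((1-v)t,\,vct\big)=t\,\E_0\Big[F\int(H_\sfE-cH_{\sfE'})(\bar\delta_\ell)\,\mathrm d\mu\Big]\le0 .$$
So $A(0,ct)\le A(t,0)$, and the first claim follows on taking the supremum over $\pi$. The second follows from $\partial_sA\le0$.
\end{proof}

By \eqref{eq:Hc} and the monotonicity of $H(x)/x^2$ in $|x|$, Lemma \ref{lem:compare} gives
\begin{align}
\rho_B(c(B)t)&\le\rho_1(t)&&\text{if }b\le1,\label{eq:c1}\\
\rho_B(Bt)&\le\rho_\sfG(t)&&\text{if }b\le B,\label{eq:c2}\\
\rho_\sfG(\gamma(b)t)&\le\rho_1(t)&&\text{if }b\le1.\label{eq:c3}
\end{align}

\begin{lemma}\label{lem:depoisson}
Suppose $b\le1$ and $\cA$ contains $((1-\delta)\mu,(1+\delta)\mu)$ for every $\delta\in\cD$. For $\eps>0$ there is a constant $C=C(\eps)$ such that
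$$\rho_1\big(2(1+\eps)m\big)^2\le1-\big(1-\cR_m(\cA)\big)^2+C/m^2 .$$
\end{lemma}

\begin{proof}
Consider $\sfP_1$ at time $2(1+\eps)m$. Whatever $\delta$ is, the numbers of points with $\xi=-1$ and $\xi=1$ are independent Poisson$((1+\eps)m)$ variables. Given these numbers, the points are samples from $(1-\delta)\mu$ and $(1+\delta)\mu$. The probability $q$ that either number is less than $m$ is exponentially small in $m$. Accept in that case, and otherwise apply a two-sample test to $m$ points of each kind. This shows that, for every prior, the total variation distance between the mixture and the null is at least $(1-q)(1-\cR_m(\cA))$. The squares of the affinity and of the total variation distance sum to at most $1$, and the claim follows.
\end{proof}

\section{Construction of the Kernels}\label{app:kernels}

The following proposition is the core of the paper.

\begin{proposition}\label{ppn:kernels}
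Let $B\ge1$ and $0<\eps<1/2$. Let $\mu$ be non-atomic and let $\cD$ consist of mean zero functions with $|\delta|\le B$. Suppose $r:=\lfloor\frac\alpha2\binom{2n}{n}\rfloor\ge1$. Then there are measurable functions $f_1,\ldots,f_r:\cX\to[-1,1]$ such that, for all $(P,Q)\in\cA(\cD,B)$,
$$\P_{P,Q}\left(\min_{a\le r}\hat p[f_a\otimes f_a]>2\binom{2n}{n}^{-1}\right)\le\frac{2.6}{\sqrt\alpha}\,\rho_B\big(2(1-2\eps)n\big)+\frac Cn ,$$
where $C=C(B,\eps)$.
\end{proposition}

The proof has five steps. The first shows that a suitable random kernel rejects with probability proportional to an average of likelihood ratios. The second removes the nuisance parameter, and the third selects a prior. The last two make the kernels deterministic. Throughout, $C$ depends only on $B$ and $\eps$, and
$$t:=2(1-2\eps)n,\qquad u(x):=e^{-\alpha x/8},\qquad\sigma:=(1-\eps^2/2)^{n-1}.$$
Every $P$ and $Q$ that occurs in $\cA(\cD,B)$ has density at most $2B$ with respect to $\mu$.

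\subsection{Separation Probabilities as Likelihood Ratios}

Let $\sfK=f\otimes f$, $S_X=\sum_if(X_i)$ and $S_Y=\sum_if(Y_i)$. Let $V$ be the sum of $f^2$ over the pooled data. Then \eqref{eq:mmd} equals
$$\frac{S_X^2+S_Y^2-V}{n(n-1)}-\frac{2S_XS_Y}{n^2}.$$
Permutations leave $V$ and $S_X+S_Y$ unchanged, so they order the statistic in the same way as $|S_Y-S_X|$. If $\max_if(X_i)<\min_if(Y_i)$, this quantity is maximized only by the observed division and its mirror image. Thus
\begin{align}\label{eq:separate}
\max_if(X_i)<\min_if(Y_i)\quad\Longrightarrow\quad\hat p[f\otimes f]=2\binom{2n}{n}^{-1}.
\end{align}

Given a function $\delta$ with $|\delta|\le B$, a point $z\in\cX$, and a number $U\in[0,1]$, define the {\it score}
\begin{align}\label{eq:score}
\psi_\delta(z,U):=\begin{cases}U&\text{if }U<\eps,\\ 1&\text{if }\eps\le U<\eps+\frac{1-\eps}{2}\big(1+\delta(z)/B\big),\\ -1&\text{otherwise.}\end{cases}
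\end{align}
Call the point {\it neutral} in the first case and {\it active} in the other two. Attach a number $U$ to each of the $2n$ observations. Let $\cS$ be the event that all active $X_i$ have score $-1$, all active $Y_i$ have score $1$, and every neutral $X_i$ has a smaller score than every neutral $Y_j$. On $\cS$ the scores separate the two samples.

Let $s_\delta$ be the probability of $\cS$ given the data, when the attached numbers are independent uniform variables. Each pair $(X_i,Y_i)$ is neutral and wrongly ordered with probability $\eps^2/2$, independently over $i$. Hence
\begin{align}\label{eq:sigma}
s_\delta\le\sigma ,
\end{align}
and the same bound holds if the requirements involving any one observation are removed from $\cS$.

Let $I,I'$ be the sets of active indices in the two samples, with sizes $i,i'$, and let $l=2n-i-i'$. The $l$ neutral points are correctly ordered with probability $\binom{l}{n-i}^{-1}$. Therefore
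$$s_\delta=\sum_{I,I'}\eps^{l}\binom{l}{n-i}^{-1}\Big(\frac{1-\eps}{2}\Big)^{i+i'}L_\delta(X_I,Y_{I'}),$$
where $L_\delta(X_I,Y_{I'})$ is the product \eqref{eq:LP} over the active points, with label $-1$ for the $X$'s and $1$ for the $Y$'s. Now
$$\binom{2n}{n}\binom ni\binom n{i'}\binom{l}{n-i}^{-1}=\frac{(2n)!}{i!\,i'!\,l!}.$$
So let $(i,i',l)$ be multinomial with $2n$ trials and probabilities $(\frac{1-\eps}2,\frac{1-\eps}2,\eps)$. When $i,i'\le n$, let $I,I'$ be uniformly random subsets of these sizes. For every prior $\pi$ we obtain the identity
\begin{align}\label{eq:identity}
\Lambda_\pi:=\binom{2n}{n}\int s_\delta\,\mathrm d\pi(\delta)=\E\big[L_\pi(X_I,Y_{I'})\,\mathbf 1\{i,i'\le n\}\ \big|\ \text{data}\big].
\end{align}

\subsection{Removing the Nuisance Parameter}

\begin{lemma}\label{lem:bayes}
Let $\Pi$ be a prior on $\cA(\cD,B)$, and let $\pi$ be the law of $\delta$ under $\Pi$. Then
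$$\int\E_{P,Q}\,u(\Lambda_\pi)\,\mathrm d\Pi(P,Q)\le\frac{2.6}{\sqrt\alpha}\rho_B(t)+\frac Cn .$$
\end{lemma}

\begin{proof}
Draw $(P,Q)$ from $\Pi$, and write its densities as $g-\delta$ and $g+\delta$, where $g\le B$. Given this pair, generate an i.i.d. sequence of points $(Z_j,\xi_j)$, each marked {\it real} or {\it artificial}. With probability $1/B$ the point is real and has density $\frac12(g(z)+\xi\delta(z))$. Otherwise it is artificial and has density $\frac12(B-g(z))/(B-1)$. A real point is a draw from $P$ with label $-1$ or a draw from $Q$ with label $1$, with equal probabilities. An artificial point has a fair label that is independent of its location.

If the marks are ignored, the points have density $\frac12(1+\xi\delta(z)/B)$, which does not involve $g$. Let $L_j$ be $L_\pi$ evaluated on the first $j$ points. It is the likelihood ratio of their unconditional law against the null. Consequently $(L_j^{-1/2})_{j\ge0}$ is a nonnegative supermartingale in the filtration of the unmarked points, and $\E L_j^{-1/2}=\E_0\sqrt{L_j}$. Let $N$ be an independent Poisson$(Bt)$ variable and put $L_{\min}:=\inf_{j\ge N}L_j$. The maximal inequality gives $\P(L_{\min}\le x)\le\sqrt x\,\rho_B(t)$. Hence
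\begin{align}\label{eq:maximal}
\E\,u(L_{\min})\le\rho_B(t)\int_0^\infty\sqrt x\,\frac\alpha8e^{-\alpha x/8}\,\mathrm dx=\sqrt{\frac8\alpha}\,\Gamma\Big(\frac32\Big)\rho_B(t)\le\frac{2.6}{\sqrt\alpha}\rho_B(t).
\end{align}

Let $k$ be an independent Binomial$(2n,1-\eps)$ variable. Let $T$ be the index of the $k$-th real point, with $T=0$ if $k=0$. Let $L^*$ be $L_\pi$ evaluated on the first $k$ real points. The numbers of these points with labels $-1$ and $1$ have the same joint law as $(i,i')$ in \eqref{eq:identity}. Since $u$ is convex and $u\le1$, Jensen's inequality gives
$$\int\E_{P,Q}\,u(\Lambda_\pi)\,\mathrm d\Pi\le\E\,u(L^*)+\P\big(\max(i,i')>n\big).$$
Averaging $L_T$ over the labels of the artificial points, with everything else fixed, gives $L^*$. A second application of Jensen's inequality yields
$$\E\,u(L^*)\le\E\,u(L_T)\le\E\,u(L_{\min})+\P(T<N).$$
If $T<N$, at least $k$ of the first $N$ points are real. Their number is Poisson with mean $2(1-2\eps)n$, while $\E k=2(1-\eps)n$. Also $\E i=\E i'=(1-\eps)n$. By Chebyshev's inequality both remaining probabilities are at most $C/n$, and \eqref{eq:maximal} completes the proof.
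\end{proof}

\subsection{Choosing One Prior}

Let $\mathcal C$ be the closure in $L^2(\mu^{2n})$ of the convex hull of the densities of $P^n\otimes Q^n$, for $(P,Q)\in\cA(\cD,B)$. It is bounded, closed and convex, hence weakly compact. The function
$$G(\pi,h):=\int u(\Lambda_\pi)\,h\,\mathrm d\mu^{2n}$$
is convex in $\pi$, and is linear and weakly continuous in $h\in\mathcal C$. Lemma \ref{lem:bayes} bounds $\inf_\pi G(\pi,h)$ on the convex hull. The bound extends to $\mathcal C$ because $|G(\pi,h)-G(\pi,h')|\le\|h-h'\|_{L^2}$. By the minimax theorem \cite{fan}, $\inf_\pi\sup_hG=\sup_h\inf_\pi G$. So there is one prior $\pi$ such that
\begin{align}\label{eq:uniform}
\E_{P,Q}\,u(\Lambda_\pi)\le\frac{2.6}{\sqrt\alpha}\rho_B(t)+\frac Cn\qquad\text{for all }(P,Q)\in\cA(\cD,B).
\end{align}

Uniformly in the data, $s_\delta$ is Lipschitz in $\delta$ for the supremum norm. We may therefore replace the finitely many functions in the support of $\pi$ by simple functions bounded by $B$, and keep \eqref{eq:uniform} with a larger $C$. They need not have mean zero from now on. Fix a finite partition of $\cX$ on whose cells they are all constant, and let $\chi(z)$ denote the cell that contains $z$.

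\subsection{Choosing the Signals}

For given $\delta_1,\ldots,\delta_r$, attach to each observation a vector $(U_1,\ldots,U_r)$. Let $\cS_a$ be the event $\cS$ formed from $\delta_a$ and the coordinates $U_a$. In the {\it ideal model}, all the attached numbers are independent uniform variables, independent of the data. In that model the $\cS_a$ are independent given the data, so
\begin{align}\label{eq:none}
\P_{\mathrm{ideal}}(\text{no }\cS_a\text{ occurs}\mid\text{data})\le\exp\Big(-\sum_as_{\delta_a}\Big).
\end{align}

Fix the data and draw $\delta_1,\ldots,\delta_r$ independently from $\pi$. Put $\lambda:=r\int s_\delta\,\mathrm d\pi$. Since $r\ge\frac\alpha4\binom{2n}{n}$, we have $\lambda\ge\alpha\Lambda_\pi/4$. By \eqref{eq:sigma} and the inequality $e^{-x}\le1-x/2$ on $[0,1]$,
$$\E\exp\Big(-\frac1\sigma\sum_as_{\delta_a}\Big)\le e^{-\lambda/(2\sigma)},\quad\text{and so}\quad\P\Big(\sum_as_{\delta_a}<\frac\lambda2-\frac1n\Big)\le e^{-1/(n\sigma)}.$$
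By Fubini's theorem we can fix $\delta_1,\ldots,\delta_r$ such that $\sum_as_{\delta_a}\ge\alpha\Lambda_\pi/8-1/n$ for all data outside a set of $\mu^{2n}$-measure at most $e^{-1/(n\sigma)}$. Under any alternative this set has probability at most $(2B)^{2n}e^{-1/(n\sigma)}$. This is at most $C/n$, because $\sigma$ is exponentially small. Combining \eqref{eq:uniform} and \eqref{eq:none} gives
\begin{align}\label{eq:ideal}
\P_{\mathrm{ideal}}(\text{no }\cS_a\text{ occurs})\le\frac{2.6}{\sqrt\alpha}\rho_B(t)+\frac Cn\qquad\text{for all }(P,Q)\in\cA(\cD,B).
\end{align}

\subsection{Removing the Auxiliary Randomness}

Since $\mu$ is non-atomic, there are measurable functions $U_1,\ldots,U_r:\cX\to[0,1]$ which, under $\mu$, are independent, uniform, and independent of $\chi$. Define
$$f_a(z):=\psi_{\delta_a}\big(z,U_a(z)\big).$$
In the {\it actual model}, the vector attached to an observation $z$ is $(U_1(z),\ldots,U_r(z))$. By \eqref{eq:separate}, it remains to prove \eqref{eq:ideal} in the actual model. The difficulty is that the $U_a$ need not be independent or uniform under $P$ and $Q$.

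Fix $(P,Q)\in\cA(\cD,B)$ and let $X\sim P$. Let $\kappa_a^P$ be the expected Kullback--Leibler divergence, from the uniform law, of the conditional law of $U_a(X)$ given $\chi(X),U_1(X),\ldots,U_{a-1}(X)$. Define $\kappa_a^Q$ in the same way, and put $\kappa_a=\kappa_a^P+\kappa_a^Q$. The chain rule and the bound on the densities give
\begin{align}\label{eq:kl}
\sum_{a=1}^r\kappa_a\le2\log(2B).
\end{align}
Let $A\subset\{1,\ldots,r\}$. For one observation, compare the law of $(\chi,(U_a)_{a\in A})$ in the actual and ideal models. By the chain rule and convexity, their divergence is at most $\sum_{a\in A}\kappa_a$. By Pinsker's inequality, their total variation distance is at most
\begin{align}\label{eq:pinsker}
\Big(\frac12\sum_{a\in A}\kappa_a\Big)^{1/2}.
\end{align}

Call $a$ {\it good} if $\kappa_a\le n^{-10}$, and let $\mathcal E$ be the event that $\cS_a$ occurs for some good $a$. By \eqref{eq:kl}, at most $2n^{10}\log(2B)$ indices are not good. By \eqref{eq:sigma},
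\begin{align}\label{eq:good}
\P_{\mathrm{ideal}}(\mathcal E^c)\le\P_{\mathrm{ideal}}(\text{no }\cS_a\text{ occurs})+2n^{10}\sigma\log(2B).
\end{align}

We now pass from the ideal to the actual model one observation at a time. Consider the step at which the vector attached to an observation $z$ is changed, and condition on the other $2n-1$ observations and their vectors. Let $A$ be the set of good $a$ for which these observations meet all the requirements of $\cS_a$ that do not involve $z$. Then $\mathcal E$ depends on $z$ and its vector only through $\chi(z)$ and $(U_a)_{a\in A}$.

For good $a$, the event $\{a\in A\}$ depends only on $(\chi,U_a)$ for the other observations. In the ideal model it has probability at most $\sigma$, by the statement following \eqref{eq:sigma}. Applying \eqref{eq:pinsker} with the set $\{a\}$ to each of these independent observations gives $\P(a\in A)\le\sigma+2n^{-4}$ at every step. By \eqref{eq:pinsker}, Jensen's inequality and \eqref{eq:kl}, the step changes $\P(\mathcal E)$ by at most
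$$\E\Big(\frac12\sum_{a\in A}\kappa_a\Big)^{1/2}\le\big\{(\sigma+2n^{-4})\log(2B)\big\}^{1/2}\le\frac{C}{n^2}.$$
The $2n$ steps together change it by at most $C/n$. With \eqref{eq:ideal} and \eqref{eq:good}, this proves Proposition \ref{ppn:kernels}.\hfill$\Box$

\begin{remark}\label{rem:char}
Let $\sfK_0$ be a bounded characteristic kernel. Then $f_a\otimes f_a+\eta\sfK_0$ is characteristic for $\eta>0$. On $\cS_a$, the gap between the scores of the two samples is less than $x<1-\eps$ only if two observations have values of $U_a$ within $x$ of each other. This happens for some $a$ with probability at most $Crn^2x$. If the gap is at least $x$, the conclusion of \eqref{eq:separate} persists for all sufficiently small $\eta$. Hence Proposition \ref{ppn:kernels} also holds with characteristic kernels.
\end{remark}

\section{Proofs from Sections \ref{sec:minimax} and \ref{sec:boundary}}\label{app:main}

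\subsection{Proof of Theorem \ref{thm:main}}

Put $r=\lfloor\frac{\alpha}{2J}\binom{2n}{n}\rfloor$. If $r=0$, then $\sqrt{J/\alpha}\ge2^{(n-1)/2}\ge m/2$, and \eqref{eq:main} is trivial for $C\ge2$. So assume $r\ge1$. Choose $\eps'\in(0,1/2)$ with $(1-2\eps')(1+\eps)\ge1+\eps'$.

Let $\cA_j$ be the set of pairs in $\cA$ that satisfy the condition of Definition \ref{def:regular} with the index $j$. Let $\cD_j$ be the set of the corresponding densities $\mathrm d\Delta/\mathrm d\mu_j$, which are bounded by $1$ in absolute value. With reference measure $\mu_j$ we have $\cA_j\subset\cA(\cD_j,B)$. Also, $\cA$ contains $((1-\delta)\mu_j,(1+\delta)\mu_j)$ for all $\delta\in\cD_j$. By monotonicity, \eqref{eq:c1} and Lemma \ref{lem:depoisson}, the affinities of $\cD_j$ satisfy
$$\rho_B\big(2(1-2\eps')n\big)\le\rho_B\big(2(1+\eps')c(B)m\big)\le\rho_1\big(2(1+\eps')m\big)\le\sqrt{2\cR_m(\cA)}+\frac Cm .$$
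Apply Proposition \ref{ppn:kernels} to each $\cD_j$, with $\eps'$ and $\alpha/J$ in place of $\eps$ and $\alpha$. Let $\cK$ consist of all the $Jr$ resulting kernels. Since $2\binom{2n}{n}^{-1}\le\alpha/(Jr)$, the test $\phi_\cK$ rejects as soon as one $p$-value equals $2\binom{2n}{n}^{-1}$. As $2.6\sqrt2<4$, this gives \eqref{eq:main}.\hfill$\Box$

\subsection{Proof of Corollary \ref{cor:main}}

For (1), fix $\eta>0$. By \eqref{eq:cB} there are $B>1$ and $\eps>0$ with $(1+\eps)c(B)\le1+\eta$. Theorem \ref{thm:main} gives $\beta_{\lceil(1+\eta)m\rceil}(\cA_m,\alpha)\to0$. Now let $\eta$ decrease to zero sufficiently slowly with $m$.

For (2), apply the given test to $k$ disjoint blocks, and reject if the average of its values exceeds $(\alpha+1-\beta)/2$. Hoeffding's inequality gives $\cR_{km}(\cA)\le2\exp(-k(1-\alpha-\beta)^2/2)$. Apply Theorem \ref{thm:main} with $km$ in place of $m$, for $k$ large in terms of $\alpha,\beta,B,J$.\hfill$\Box$

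\subsection{Proof of Theorem \ref{thm:wn}}

For (1), apply Proposition \ref{ppn:kernels} with $\eps/2$ in place of $\eps$, and then \eqref{eq:c2}. The case $r=0$ is trivial, as above. For (2), combine \eqref{eq:c3} with Lemma \ref{lem:depoisson}.\hfill$\Box$

\subsection{Proof of Corollary \ref{cor:formula}}

We need a version of the Gaussian result of \cite{blocks}, and include a proof for completeness.

\begin{lemma}\label{lem:second}
For all $s>0$ we have $\rho_\sfG(4s)\le\sqrt6\,Z(s)^{-1/6}$.
\end{lemma}

\begin{proof}
Fix a prior $\pi$ and write $\theta=\sqrt s\,\delta$. On the span of its support, the experiment at time $4s$ is equivalent to observing $2\theta$ plus a standard Gaussian vector, whose law we denote by $\nu$. Put $\ell_\theta(y)=\exp(\langle\theta,y\rangle-\|\theta\|^2/2)$ and $x=Z(s)^{1/3}$. The set $K=\{y:\int\ell_\theta(y)\,\mathrm d\pi\le x\}$ is convex, and $\nu(K^c)\le1/x$.

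Let $\mathcal B=\{\theta:\nu(K-2\theta)\ge1/x\}$. Since $\nu$ is log-concave, $\nu(K-\theta-\theta')\ge1/x$ for $\theta,\theta'\in\mathcal B$. Therefore
$$x\,\pi(\mathcal B)\ge\int_K\Big(\int_{\mathcal B}\ell_\theta\,\mathrm d\pi\Big)^2\mathrm d\nu=\iint_{\mathcal B^2}e^{\langle\theta,\theta'\rangle}\nu(K-\theta-\theta')\,\mathrm d\pi\,\mathrm d\pi\ge\frac{\pi(\mathcal B)^2Z(s)}{x}.$$
So $\pi(\mathcal B)\le1/x$. The test that accepts on $K$ thus has error probabilities, against the null and the mixture, that sum to at most $3/x$. Hence the affinity is at most $\sqrt{6/x}$.
\end{proof}

Suppose $2n<s^*(\cD)$. Then some prior has $\iint e^{2n\langle\delta,\delta'\rangle}\mathrm d\pi\,\mathrm d\pi<2$. Mix the pairs $((1-\delta)\mu,(1+\delta)\mu)$ according to $\pi$. The $\chi^2$ divergence of the resulting law of the data from $\mu^{2n}$ is
$$\iint(1+\langle\delta,\delta'\rangle)^{2n}\,\mathrm d\pi\,\mathrm d\pi-1<1 .$$
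So the total variation distance is at most $1/2$, which proves the first claim.

For the second claim, Jensen's inequality gives $Z(ks)\ge Z(s)^k$ for real $k\ge1$. Hence $Z(2ks^*)\ge2^k$. Also $s^*\ge\log2$, because $\langle\delta,\delta'\rangle\le1$. Theorem \ref{thm:wn}(1) with $\eps=1/2$ and Lemma \ref{lem:second} give
$$\beta_n(\cA(\cD,B),\alpha)\le\frac{1}{\sqrt\alpha}\Big\{3\sqrt6\,Z\Big(\frac n{4B}\Big)^{-1/6}+\frac Cn\Big\}.$$
This is less than $\beta$ once $n/s^*$ exceeds a constant depending on $\alpha,\beta,B$.\hfill$\Box$

\section{Proof of Proposition \ref{ppn:local}}\label{app:local}

For (1), note that $e^{-x}\le(2ex)^{-1/2}$ for $x>0$. So every prior $\pi$ on $\Theta$ satisfies $\int\E_\theta e^{-\alpha L_\pi/2}\,\mathrm d\pi(\theta)\le\rho(\Theta)/\sqrt{e\alpha}$. The function $\E_\theta e^{-\alpha L_\pi/2}$ is continuous and convex in $\pi$. By the minimax theorem there is a prior $\pi$ with
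\begin{align}\label{eq:localprior}
\max_{\theta\in\Theta}\E_\theta\,e^{-\alpha L_\pi/2}\le\frac{\rho(\Theta)}{\sqrt{e\alpha}}<\frac{\rho(\Theta)}{\sqrt\alpha}.
\end{align}
Let $r$ be large, and define $\tau$ by $2\bar\Phi(\tau)=\alpha/r$, where $\bar\Phi$ is the standard normal tail. Choose $\theta_1,\ldots,\theta_r$ so that each $\theta\in\Theta$ occurs $r\pi(\theta)+O(1)$ times. Take bounded orthonormal functions $v_1,\ldots,v_r$ orthogonal to the constants and to $\Theta$, and put
$$f_a=\theta_a/\tau+\big(1-\|\theta_a\|^2/\tau^2\big)^{1/2}v_a .$$
By \eqref{eq:limit}, the limiting test for $f_a\otimes f_a$ rejects when $|Y(f_a)|>\tau$. Under every $\theta\in\Theta$, the $Y(v_a)$ are independent standard normal variables, independent of $(Y(\theta'))_{\theta'\in\Theta}$. Given the latter, the events $\{Y(f_a)>\tau\}$ are independent. As $r\to\infty$ their probabilities are
$$\bar\Phi\Big(\tau+\frac{\|\theta_a\|^2/2-Y(\theta_a)}{\tau}+O(\tau^{-3})\Big)=(1+o(1))\,\frac{\alpha}{2r}\,L_{\theta_a}.$$
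So the conditional probability that none occurs tends to $e^{-\alpha L_\pi/2}$. Dominated convergence and \eqref{eq:localprior} prove (1) for large $r$.

For (2), let $T=T(W)$ be a polynomial of degree at most $4$ in $W$, that is, an element of the sum of the Wiener chaoses of order at most $4$. Normalize it so that $\Var T=1$. Its Malliavin derivatives satisfy $\E\|D^jT\|^2\le24$ for $1\le j\le4$, and
$$T(W+he_i)-T(W)=\sum_{j=1}^4\frac{h^j}{j!}\langle D^jT,e_i^{\otimes j}\rangle .$$
Bessel's inequality gives $\sum_i\E\{T(W+he_i)-T(W)\}^2\le Ch^8$. The Carbery--Wright inequality \cite{cw} states that $\P(|T-q|\le x)\le Cx^{1/4}$ for all $q\in\mathbb R$ and $x>0$. Therefore
$$\frac1d\sum_{i=1}^d\P\big(T(W+he_i)>q\big)\le\P\big(T(W)>q\big)+Cx^{1/4}+\frac{Ch^8}{dx^2}.$$
With $x=(h^8/d)^{4/9}$, the last two terms are at most $C(h^8/d)^{1/9}$. By \eqref{eq:limit}, the limit of the Mahalanobis statistic is a polynomial of degree $4$ in $Y$, which gives the first bound. Each single kernel limit has degree $2$, and a union bound over the $r$ kernels gives the second.\hfill$\Box$

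\section{Proof of Proposition \ref{ppn:single}}\label{app:single}

Write $\delta_S=\sum_{i\in S}g_i$, so that $\langle\delta_S,\delta_{S'}\rangle=|S\cap S'|/k$. If $S,S'$ are independent draws from any prior on $\cD_k$, then
$$\E|S\cap S'|=\sum_i\P(i\in S)^2\ge\frac{(\E|S|)^2}{k}\ge\frac{1}{4\log^2k}.$$
For integers $j\ge0$ we have $e^{\lambda j}\ge1+(e^\lambda-1)j$. Hence
$$Z(3k\log\log k)\ge\frac{\log^3k-1}{4\log^2k}\to\infty .$$
By Lemma \ref{lem:second}, $\rho_\sfG(12k\log\log k)\to0$. Theorem \ref{thm:wn}(1) with $B=1$ and $\eps=1/7$ proves the first claim.

For the second claim, let $x\in\{0,1\}^k$ have independent entries with mean $q=1/(\sqrt k\log k)$. Put $\delta=\sum_ix_ig_i$ and $\zeta=x-q\mathbf 1$. Then $\delta\in\cD_k$ with probability tending to $1$. Moreover $\E\exp(\frac14\zeta_i^2\log k)\le2$ for large $k$, so the squared subgaussian norm of $\zeta_i$ is at most $4/\log k$.

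Let $A_a$ be the matrix with entries $k\langle g_i,\sfK_ag_j\rangle$. It is the compression of $\sfK_a^\circ$ to the span of the orthonormal functions $\sqrt k\,g_i$. So it is positive semidefinite, and its norms are at most those of $\sfK_a^\circ$. We have
$$k\langle\delta,\sfK_a\delta\rangle=x^\top A_ax\le2q^2k\|A_a\|_{\mathrm{op}}+2\zeta^\top A_a\zeta,\qquad\E\,\zeta^\top A_a\zeta\le q\sqrt k\,\|A_a\|_2 .$$
By the Hanson--Wright inequality \cite{rv}, for $p\ge1$ and with probability at least $1-2e^{-3p}$,
$$\zeta^\top A_a\zeta\le\E\,\zeta^\top A_a\zeta+\frac{C}{\log k}\big(\sqrt p\,\|A_a\|_2+p\,\|A_a\|_{\mathrm{op}}\big).$$
Take $p=\log(e/w_a)$. The failure probabilities sum to at most $2e^{-3}<1/2$. Since $q\sqrt k=1/\log k$, for large $k$ there is a realization with $\delta\in\cD_k$ and $k\langle\delta,\sfK_a\delta\rangle\le C\tau_a/\log k$ for all $a$.\hfill$\Box$

\end{document}
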